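\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oF}{\overline{F}}

\title{Supervised Learning with Restricted Training Sets:\\
the Limits of Scalar Order Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary state of on-line learning with weight decay $\gamma$
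in a perceptron that recycles $\alpha N$ Gaussian examples, for
$N\to\infty$. The learning rules are gradients of convex losses with
curvature at most $3/2$. Heimel and Coolen proposed four scalar equations for
this state and asked whether they are exact. We construct rules for which, at
suitable $\alpha$ and $\gamma$, these equations predict a generalization
error arbitrarily close to $0$ while the true error is arbitrarily close to
$1$, and conversely. No fixed number of extra order parameters repairs this.
For every $K$ there are $\alpha$ and $\gamma$ at which every single-valued
theory built from $K$ single pattern averages is wrong by nearly $1/2$ on
some rule, and so does no better in the worst case than a constant guess. At
fixed $\alpha$ and $\gamma$, the number of averages needed for worst-case
accuracy $\varepsilon$ lies between two positive powers of $1/\varepsilon$.
The two general lower bounds allow rules with label noise, which can be
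removed for theories that satisfy continuity and compactness conditions.
\end{abstract}

\section{Introduction}

Much of the statistical mechanics of learning consists of replacing $N$
weights by a few numbers. For on-line learning with a fresh example at every
step, the length of the student and its overlap with the teacher suffice
\cite{BS}. For batch learning of $\alpha N$ examples with a convex loss and
weight decay, the final state solves three scalar equations, which are now
theorems \cite{TAH,AKLZ}. On-line learning that recycles $\alpha N$ examples,
also called multi-pass stochastic gradient descent, is harder. Exact solutions
exist for the Hebbian rule \cite{RSC} and for linear rules \cite{SB,PLPP}.
For general rules Heimel and Coolen \cite{HC} derived an effective single
pattern process whose order parameters are functions of two times. Equations
of this type have since been proved for gradient flow \cite{CCM}, for
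extensive mini-batches \cite{GTMKZ}, for a diffusion approximation \cite{NI}
and, on finite time intervals, for single example updates \cite{FW}. The last
paper leaves the general long-time behaviour for future work. Mignacco and
Urbani \cite{MU} have studied stationary states by integrating two-time
equations numerically.

One expects the \emph{dynamics} to need infinitely many order parameters;
Coolen and Saad \cite{CS} give this as a rule of thumb. That does not settle
the matter for the stationary state, as batch learning shows. Heimel and
Coolen suggested that for on-line learning, too, the short-time parts of the
correlation and response can be discarded in the stationary state. They
obtained four scalar equations, found very good agreement with simulations,
and left open whether the equations are exact. The solutions in
\cite{RSC,SB,PLPP} test such a proposal on individual rules. For instance, the
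on-line Hebbian fields in \cite{RSC} are not conditionally Gaussian, as the
proposal would make them. Such tests leave open whether the predicted
generalization error is always roughly right, and whether some larger finite
system is exact. We know of no earlier lower bound that applies to all such
systems.

In this paper we answer both questions in the negative, for Gaussian inputs
and convex losses of curvature at most $3/2$. For these rules the stationary
state is unique and perturbations decay exponentially, so neither ageing nor
anomalous response is responsible. Section \ref{sec:def} defines a closure as
any set of self-consistent equations in which the rule enters through $K$
single pattern averages. Section \ref{sec:eff} connects the stationary state
with the effective process. In section \ref{sec:stat} we solve that process for
a family of test rules. In these rules one group of examples writes a chosen
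profile into the short-time response function, and a second group converts the
profile into overlap with the teacher.

The main statements are in sections \ref{sec:closures} and \ref{sec:four}, and
can be read directly after section \ref{sec:def}. Theorem \ref{thm:guess}
says that, at a load $\alpha$ and an inverse decay $1/\gamma$ polynomial in
$K/\varepsilon$, every single-valued closure has worst-case error at least
$1/2-\varepsilon$. The constant $1/2$ is optimal, and there is an equally sharp
version for equations with several solutions. Theorem \ref{thm:poly} gives
polynomial lower and upper bounds on $K$ at every fixed $\alpha$ and $\gamma$,
with exponents that do not match. Both lower bounds use rules with label
noise, which we remove for regular closures in section \ref{sec:noisefree}.
Theorem \ref{thm:four} gives noise-free rules on which the equations of
\cite{HC} are wrong by nearly $1$. All these rules are built for the purpose.
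We make no claim about the accuracy of those equations for the classical
perceptron rule.

\section{Definitions}\label{sec:def}

The teacher is a vector $\bt\in\RR^N$ with $|\bt|^2=N$. The training set
consists of $p=\lfloor\alpha N\rfloor$ independent standard Gaussian vectors
$\bxi^\mu\in\RR^N$. (The inputs in \cite{HC} are binary, but only their first
two moments enter the equations derived there.) Each pattern also has an
independent mark $\zeta^\mu$, uniform on $[0,1]$ and fixed during training,
which represents label noise. At step $m$ a pattern $\mu$ is drawn uniformly,
with replacement, and the student becomes
\begin{equation}\label{eq:dyn}
 \bs(m+1)=\Big(1-\frac{\gamma}{N}\Big)\bs(m)
 +\frac{\bxi^\mu}{\sqrt N}F(x^\mu,y^\mu,\zeta^\mu),\qquad
 x^\mu=\frac{\bs(m)\cdot\bxi^\mu}{\sqrt N},\quad
 y^\mu=\frac{\bt\cdot\bxi^\mu}{\sqrt N}.
\end{equation}
Here $\gamma>0$, and the learning rate is absorbed into $F$. We write $F'$ for
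$\partial F/\partial x$ and often suppress $y$ and $\zeta$. Brackets
$\av{\cdot}$ denote averages over a standard Gaussian $y$, the mark $\zeta$,
and any other single pattern variables present. A measurable rule $F$ is
\emph{admissible} if it is continuously differentiable in $x$ and
\[
 -\tfrac32\le F'\le0,\qquad 0<\nu^2:=\av{F(0,y,\zeta)^2}<\infty .
\]
It is \emph{noise-free} if it does not depend on $\zeta$. The Hebbian, linear,
Adaline and logistic rules at unit learning rate are admissible and noise-free.

Put $R=\bs\cdot\bt/N$, $Q=|\bs|^2/N$ and $D=Q-R^2$. The generalization error
$E_g\in[0,1]$ is the angle between student and teacher divided by $\pi$, so
\begin{equation}\label{eq:Eg}
 \cot(\pi E_g)=R/\sqrt D .
\end{equation}
By proposition \ref{prop:eff} below, the stationary values of these quantities
have deterministic limits as $N\to\infty$. We write $E_g(F)$ for the limiting
error.

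Fix $\alpha$ and $\gamma$. A \emph{closure with $K$ averages} consists of a set
$\Theta$ of values of the order parameters and, for each $\theta\in\Theta$,
\begin{itemize}
\item an $\RR^K$-valued functional $H(f,y;\theta)$ of a function
 $f:\RR\to\RR$ and a number $y$;
\item a set $Z_\theta\subset\RR^K$ and a prediction $e(\theta)\in[0,1]$.
\end{itemize}
We call $\theta$ a \emph{solution} for the rule $F$ if the following average
exists and
\begin{equation}\label{eq:closure}
 \big\langle H\big(F(\cdot,y,\zeta),y;\theta\big)\big\rangle\in Z_\theta .
\end{equation}
The closure is \emph{$M$-valued} if, for every admissible rule, its solutions
give at most $M$ different predictions. Its \emph{error} on $F$ is the smallest
value of $|e(\theta)-E_g(F)|$ over the solutions, and is $1$ if there are none.
Thus a closure is always credited with its best solution.

All ingredients may depend on $\alpha$ and $\gamma$, and we do not limit the
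dimension of $\Theta$. Evaluating $H$ may involve Gaussian integrals, implicit
equations, or solving a whole non-Markovian single pattern process. The
restriction is the mean-field one: different patterns communicate only through
$K$ averages. The stationary equations for fresh examples have this form with
$K=2$, those for batch learning with $K=3$, and those of \cite{HC} with $K=4$.

\section{Effective single pattern process}\label{sec:eff}

We measure time in passes through the training set, so that the decay rate is
$\ell=\alpha\gamma$. Choose a time step $\Delta$, and let $k_0,k_1,\dots$ be
independent variables in $\{0,1\}$ with mean $\Delta$. The effective process is
\begin{equation}\label{eq:x}
 x_t=R_ty+z_t+\sum_{s<t}G_{ts}f_s,\qquad f_t=k_tF(x_t),\qquad
 J_{ts}=G_{ts}+\sum_{r<t}G_{tr}k_rF'(x_r)J_{rs}.
\end{equation}
The noise $z$ is centred Gaussian with covariance $D_{ts}$, independent of
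$y,\zeta,k$. With $R_0=0$ and $G_{ts}=0$ for $t\le s$, the order parameters
are determined recursively by
\begin{align}
 R_{t+1}&=(1-\ell\Delta)R_t+\alpha\Delta\av{yF(x_t)},\label{eq:R}\\
 G_{t+1,s}&=(1-\ell\Delta)G_{ts}+\delta_{ts}
   +\alpha\Delta\av{F'(x_t)J_{ts}},\label{eq:G}\\
 D_{ts}&=\alpha\av{(Gf)_t(Gf)_s}.\label{eq:D}
\end{align}
These are the dynamical equations of \cite{HC}, with Bernoulli instead of
Poisson variables. We need to know that they describe the stationary state, in
which time goes to infinity before $N$. The discretization in the proof follows
the idea of \cite{CCM,FW}; contraction makes it uniform in time. The letter $P$
denotes positive constants, changing from line to line, that are bounded by
a fixed power of $2+\alpha+\alpha^{-1}+\gamma+\gamma^{-1}$.

\begin{proposition}\label{prop:eff}
Let $F$ be admissible. With probability tending to one over the training set,
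\eqref{eq:dyn} has a unique stationary law. Under this law $(R,D)$ converges in
probability to a deterministic limit, again written $(R,D)$. The limit
satisfies $R^2+D\ge\nu^2/P$ and, for all $\Delta\le1/P$ and all $T$,
\begin{equation}\label{eq:approx}
 |R-R_T|+|\sqrt D-\sqrt{D_{TT}}|\le P\nu\big(\sqrt\Delta+e^{-\ell\Delta T/2}\big).
\end{equation}
\end{proposition}

The next three subsections contain the proof.

\subsection{Contraction}

Let $\Xi$ be the matrix with rows $\ba_\mu=\bxi^\mu/\sqrt N$. Write
$F_\mu(x)=F(x,y^\mu,\zeta^\mu)$ and $\mathbf F^0=(F_\mu(0))_\mu$. With
probability tending to one,
\begin{equation}\label{eq:good}
 \|\Xi\|_{\rm op}\le2+\sqrt\alpha,\qquad 0.9\le|\ba_\mu|^2\le1.1\ \text{ for all }\mu,
 \qquad \tfrac12\alpha\nu^2\le|\mathbf F^0|^2/N\le2\alpha\nu^2 .
\end{equation}
Fix such a training set, with $N$ large. Present each pattern at the times of
an independent Poisson process of rate one; this does not change the stationary
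laws. The jump caused by pattern $\mu$ is
$\bj_\mu(\bs)=-\gamma\bs/N+\ba_\mu F_\mu(\ba_\mu\cdot\bs)$.

If two students receive the same pattern, their difference $\be=\bs-\bs'$ is
multiplied by a matrix $A=(1-\gamma/N)I-c\,\ba_\mu\ba_\mu^T$ with
$c\in[0,3/2]$. Its norm is at most $1-\gamma/N$. Every update is therefore a
strict contraction, so there is a unique stationary law, and it has bounded
support. With $\bm\delta_\mu=\bj_\mu(\bs)-\bj_\mu(\bs')$ we obtain
\begin{equation}\label{eq:contract}
 \sum_\mu\big(|\be+\bm\delta_\mu|^2-|\be|^2\big)\le-\ell|\be|^2,\qquad
 \sum_\mu|\bm\delta_\mu|^2\le P|\be|^2 .
\end{equation}
Taking $\bs'=0$ gives $\bs+\bj_\mu(\bs)=A\bs+\ba_\mu F_\mu(0)$, where
$|\ba_\mu\cdot A\bs|\le|\ba_\mu\cdot\bs|$. The drift of $|\bs|^2$ is thus at most
$-\ell|\bs|^2+2|\mathbf F^0||\Xi\bs|+1.1|\mathbf F^0|^2$. Hence
$\EE|\bs|^2\le PN\nu^2$, both in the stationary state and at all times for a
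student started at zero.

In the stationary state the mean drift vanishes, which means
$\EE\sum_\mu|\bj_\mu|^2=-2\EE\sum_\mu\bs\cdot\bj_\mu$. By \eqref{eq:good} the
left side is at least $N\nu^2/P-P\EE|\bs|^2$, and the right side is at most
$P\EE(|\bs|^2+\sqrt N\nu|\bs|)$. Therefore
\begin{equation}\label{eq:lowerQ}
 \EE|\bs|^2\ge N\nu^2/P .
\end{equation}

\subsection{Discretization}

Divide time into blocks of length $\Delta'=-\log(1-\Delta)$. Let $k_t^\mu$
indicate that $\mu$ is presented in block $t$. These indicators are independent
with mean $\Delta$. Define
\begin{equation}\label{eq:disc}
 \bs_{t+1}=(1-\ell\Delta)\bs_t+\sum_\mu k_t^\mu\ba_\mu F_\mu(\ba_\mu\cdot\bs_t),
 \qquad\bs_0=0 .
\end{equation}
Interpolate this sequence by a process $\hat\bs$. During block $t$ it moves
with velocity $-(\Delta/\Delta')\ell\bs_t$, and when $\mu$ is presented it
jumps by $\hat\bj_\mu=I_\mu\ba_\mu F_\mu(\ba_\mu\cdot\bs_t)$. Here $I_\mu$
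indicates that $\mu$ has not yet occurred in the block. Set
\[
 \br_\mu=\bj_\mu(\hat\bs)-\hat\bj_\mu,\qquad
 \br=\sum_\mu\br_\mu+(\Delta/\Delta')\ell\bs_t,\qquad
 V_t=\EE|\bs_t|^2+N\nu^2 .
\]
Since $I_\mu$ is independent of $\bs_t$ and vanishes with probability at most
$\Delta$, we have
$\EE\sum_\mu(1-I_\mu)F_\mu(\ba_\mu\cdot\bs_t)^2\le P\Delta V_t$. The bound on
$\|\Xi\|_{\rm op}$ gives $\EE|\hat\bs-\bs_t|^2\le P\Delta V_t$. As $F$ is
Lipschitz, these two estimates give
$\EE(|\br|^2+\sum_\mu|\br_\mu|^2)\le P\Delta V_t$ for large $N$.

Let $\bs$ be the true student started at zero, and take $\bs'=\hat\bs$ in
\eqref{eq:contract}. The drift of $|\be|^2$ equals
\[
 \sum_\mu\big(|\be+\bm\delta_\mu|^2-|\be|^2\big)+2\be\cdot\br
 +\sum_\mu\big(2\bm\delta_\mu\cdot\br_\mu+|\br_\mu|^2\big).
\]
Its mean is at most $-\frac12\ell\,\EE|\be|^2+P\Delta V_t$. Also $V_t$ is at
most $PN\nu^2$ plus twice the value of $\EE|\be|^2$ at the start of the block.
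For $\Delta\le1/P$ it follows that $\EE|\be|^2\le P\Delta N\nu^2$ at all times.
Coupling a stationary student $\bs^{\rm st}$ to the same presentations, and
using \eqref{eq:contract} once more, we find at time $T\Delta'$
\begin{equation}\label{eq:couple}
 \EE|\bs^{\rm st}-\bs_T|^2\le PN\nu^2\big(\Delta+e^{-\ell\Delta T}\big).
\end{equation}

\subsection{The limit $N\to\infty$}

We use the following case of Theorem 3.2 of Gerbelot et al.\ \cite{GTMKZ}. Let
$\Xi$ be $p\times N$ with independent $\mathcal N(0,1/N)$ entries, where
$p/N\to\alpha$. Let $\kappa^\mu$ be i.i.d.\ labels independent of $\Xi$. Let
$g_t(h,\kappa)$ have a bounded continuous derivative in $h$, with
$g_t(0,\kappa)$ square integrable. Consider the iteration
$\bw_{t+1}=(1-\ell\Delta)\bw_t+\Xi^Tg_t(\Xi\bw_t,\bm\kappa)$ with $\bw_0=0$.
Define a scalar process by $h_t=z_t+\sum_{s<t}G_{ts}g_s$ and
$g_s=g_s(h_s,\kappa)$, where $z$ is centred Gaussian with covariance
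$D=\alpha G\av{gg^T}G^T$ and
\[
 G_{t+1,s}=(1-\ell\Delta)G_{ts}+\delta_{ts}
 +\alpha\sum_{r\le t}\av{\partial g_t/\partial z_r}G_{rs}.
\]
Then for fixed $t$ and square integrable $y(\kappa)$, in probability,
\[
 |\bw_t|^2/N\to D_{tt},\qquad
 \frac1p\sum_\mu y(\kappa^\mu)\,g_t((\Xi\bw_t)_\mu,\kappa^\mu)\to\av{yg_t}.
\]
(The theorem is applied conditionally on the labels. The limits that it assumes
exist by the law of large numbers.)

Rotate the teacher onto the first axis. The labels
$\kappa^\mu=(y^\mu,\zeta^\mu,k^\mu)$ are then independent of the last $N-1$
columns of $\Xi$. If $\bw_t$ denotes the last $N-1$ components of $\bs_t$, the
student field is $y^\mu$ times the overlap, plus the field of $\bw_t$. Suppose
that the overlaps up to time $t$ converge to $R_0,\dots,R_t$. Replacing them by
their limits changes $\bw_1,\dots,\bw_{t+1}$ by $o(\sqrt N)$ in probability, since
$F$ is Lipschitz. The quoted result, with $g_s=k_sF(R_sy+h)$, then shows that
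the next overlap converges to \eqref{eq:R}. Its equations for $G$ and $D$ are
\eqref{eq:G} and \eqref{eq:D}, because
$\sum_r(\partial f_t/\partial z_r)G_{rs}=k_tF'(x_t)J_{ts}$.

By induction, the pair $(R,\sqrt D)$ of $\bs_T$ converges in probability to
$(R_T,\sqrt{D_{TT}})$. On the event \eqref{eq:good} it is bounded uniformly in
$N$, so there the convergence also holds in mean square. This pair is a
$1$-Lipschitz function of $\bs/\sqrt N$. Thus \eqref{eq:couple} shows that
$(R_T,\sqrt{D_{TT}})$ is Cauchy as $\Delta\to0$ and $\Delta T\to\infty$, that
the stationary pair converges to its limit, and that \eqref{eq:approx} holds.
The lower bound on $R^2+D$ follows from \eqref{eq:lowerQ}. \qed

\section{Stationary state of the test rules}\label{sec:stat}

Fix $\omega>0$, let $\lambda$ be small, and suppose that
$\lambda^{20}\le\ell\le\omega$. Call $\alpha\,\mathrm{Prob}(y\in\mathcal S)$
the load of a set $\mathcal S\subset\RR$. Suppose that $\cA,\cB,\cC$ are
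disjoint sets, each symmetric under $y\to-y$, with the locations and loads
below. A \emph{test rule} vanishes outside these sets and is given on them by
the last column:
\[
\begin{array}{c|c|c|l}
 \text{set}&\text{location}&\text{load}&F(x,y,\zeta)\\ \hline
 \cA& y^2\le\lambda^2\ell&\lambda^2&
   \lambda^{-1}[1-X+\lambda\psi(X)],\quad X=\lambda x\\
 \cB& 1\le|y|\le2&\lambda^{24}&
   \lambda^{-12}[1-X+\lambda^4\sgn(y)\chi(X)],\quad X=\lambda^{12}x\\
 \cC& y^2\le\lambda^4\ell&(\omega-\ell)\lambda^{-4}&-\lambda^4x
\end{array}
\]
The functions $\psi$ and $\chi$ are selected from finite lists, according to
the subinterval of $[0,1]$ in which $\zeta$ lies. They are smooth, and they and
their first two derivatives are bounded by $1$. Their means over $\zeta$ are
$\bar\psi$ and $\bar\chi$. Test rules are admissible for $\lambda\le1/2$. We
write $\av\cdot_{\cA}$ for the average conditional on $y\in\cA$, and similarly
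for the other sets, and we put $\bar y=\av{|y|}_{\cB}\in[1,2]$.

The idea is as follows. The patterns in $\cC$ raise the decay rate from $\ell$
to $\omega$ in the directions orthogonal to the teacher, but hardly affect the
teacher's direction. On $\cA$ and $\cB$, a presentation resets the scaled field
$X$ to about $1$. A time $a$ later the field is about $e^{-\omega a}$, so the
rule can read off the time since the last presentation. In this way $\psi$
shapes the response function and $\chi$ measures it. Define
\begin{align}
 U_\psi(t)&=e^{-\omega t}\int_0^t ds\,e^{-(t-s)}
   \int_s^\infty da\,e^{-a}\psi'(e^{-\omega a}),\label{eq:U}\\
 \beta(\chi,\psi)&=\frac{\omega}{1+\omega}\int_0^\infty da\,e^{-a}\chi'(e^{-\omega a})
  \Big[U_\psi(a)+\int_a^\infty U_\psi-e^{-\omega a}\int_0^\infty U_\psi\Big].
  \label{eq:beta}
\end{align}
Throughout this section the constants $C$, the constants in $O(\cdot)$, and the
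required smallness of $\lambda$ depend only on $\omega$.

\begin{proposition}\label{prop:test}
There is a linear functional $L$, depending only on $\omega$ and $\lambda$, such
that the stationary state of every test rule satisfies
\[
 D=\frac{2}{1+2\omega}+O(\lambda),\qquad
 R=\frac{\omega\bar y}{1+\omega}\,\frac{\lambda^{16}}{\ell}
   \big[q+O(\lambda^2|q|+\lambda^4)\big],\qquad
 q=L(\bar\chi)+\lambda^3\beta(\bar\chi,\bar\psi).
\]
Moreover $L(\bar\chi)=\int_0^\infty e^{-a}\bar\chi(e^{-\omega a})\,da+O(\lambda^2)$.
\end{proposition}

To prove this we estimate \eqref{eq:x}--\eqref{eq:D} uniformly in time and in
$\Delta\le\lambda^2$, and then apply proposition \ref{prop:eff}.

\subsection{Stability of a single pattern}

Put $\rho=1-\omega\Delta$, and let $G^0_{ts}=\rho^{t-s-1}$ for $t>s$ and
$G^0_{ts}=0$ otherwise. For a process $w$ and a causal kernel $S$, both
possibly random, define
\[
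 \|w\|=\sup_t\|w_t\|_2,\qquad \|S\|=\sup_{t>s}\,(1+\Delta(t-s))^2\|S_{ts}\|_2 .
\]
Here $\|\cdot\|_2$ is the $L^2$ norm at fixed $y$ and $\zeta$. Note that
$\|G^0\|\le C$. Suprema are taken first over a finite time range, where they
are finite; no bound will depend on the range. We use matrix notation, in which
a process standing between two factors is diagonal:
$(Skw)_t=\sum_sS_{ts}k_sw_s$. An object is \emph{predictable} if its entries at
time $t$ depend only on $y,\zeta,z$ and $k_0,\dots,k_{t-1}$.

\begin{lemma}\label{lem:stab}
Let $w$ be a predictable process or kernel, and let $S$ be a deterministic
causal kernel.

(a) $\|Skw\|+\|\Delta Sw\|\le C\|S\|\|w\|$.

(b) There is $\varepsilon_0=\varepsilon_0(\omega)>0$ with the following
property. If $\|S-G^0\|\le\varepsilon_0$ and $c_t\in[-3/2,0]$ is predictable,
then the solution of $h=w+Skch$ satisfies $\|h\|\le C\|w\|$.
\end{lemma}

\begin{proof}
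(a) Split $k_s=\Delta+(k_s-\Delta)$. The second part produces orthogonal
martingale differences, so
\[
 \|(Skw)_t\|_2\le\Delta\sum_s|S_{ts}|\|w_s\|_2
 +\Big(\Delta\sum_sS_{ts}^2\|w_s\|_2^2\Big)^{1/2}.
\]
The weights $\pi_t=(1+\Delta t)^{-2}$ satisfy $\Delta\sum_t\pi_t\le C$ and
$\Delta\sum_{s\le t}\pi_{t-s}\pi_s\le C\pi_t$, and so do their squares. The
first property proves the claim for processes. The second proves it for
kernels, column by column.

(b) For $S=G^0$ the difference $h'=h-w$ obeys
$h'_{t+1}=(\rho+k_tc_t)h'_t+k_tc_tw_t$. Since $\rho\ge3/4$, we have
$|\rho+k_tc_t|\le\rho$. Thus $|h'|\le\frac32G^0k|w|$, and (a) applies. For
general $S$, add $(S-G^0)kch$ to $w$. This gives
$\|h\|\le C\|w\|+C\varepsilon_0\|h\|$, which suffices for small $\varepsilon_0$.
\end{proof}

\subsection{Response function: leading order}

Suppose that $\|G-G^0\|\le\varepsilon_0$ up to time $t$. Up to that time the
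lemma gives $\|J\|\le C$ for all $y,\zeta$, and $\|J-G\|\le C\lambda^4$ on
$\cC$. The contribution of $\cC$ to $\alpha\av{F'J}$ is therefore
$-(\omega-\ell)G+O(\lambda^4)$, and that of $\cB$ is $O(\lambda^{24})$. Solving
\eqref{eq:G} gives, up to time $t+1$,
\begin{equation}\label{eq:G1}
 G=G^0+\lambda^2\Delta G^0\av{F'J}_{\cA}+O(\lambda^4),
 \qquad\text{so}\qquad\|G-G^0\|\le C\lambda^2 .
\end{equation}
For small $\lambda$ this is below $\varepsilon_0$. By induction \eqref{eq:G1}
holds at all times, and lemma \ref{lem:stab}(b) applies to $S=G$.

\subsection{Student-teacher overlap}

Let $\hat x$ solve the first equation of \eqref{eq:x} with the term $R_ty$
deleted, keeping $G,z,k$ unchanged. The difference quotients of $F$ lie in
$[-3/2,0]$, so the lemma gives $\|x-\hat x\|\le C|y|\|R\|$. Replacing $x$ by
$\hat x$ in $\alpha\av{yF(x_t)}$ thus costs at most
\[
 C\|R\|\big(\lambda^2\cdot\lambda^2\ell+\lambda^{24}
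 +(\omega-\ell)\lambda^4\ell\big)\le C\lambda^4\ell\|R\|.
\]
The three terms come from $\cA$, $\cB$ and $\cC$; in the last we used
$|F'|=\lambda^4$. On $\cA$ and on $\cC$, the law of $F(\hat x_t)$ does not depend
on $y$. By symmetry these sets contribute nothing to $\av{yF(\hat x_t)}$.

On $\cB$ put $\hat X=\lambda^{12}\hat x$, and let $m^\pm_t$ be the mean of
$\lambda^{12}F(\hat x_t)$ given $\sgn(y)=\pm1$. The corresponding mean of
$\hat X$ is $\Delta Gm^\pm$. From the form of the rule,
$b=(m^+-m^-)/(2\lambda^4)$ satisfies exactly
\begin{equation}\label{eq:b}
 b_t+\Delta(Gb)_t=q_t,\qquad q_t:=\av{\chi(\hat X_t)}_{\cB}.
\end{equation}
The inverse of $I+\Delta G^0$ is $I-\Delta G^*$, where
$G^*_{ts}=(\rho-\Delta)^{t-s-1}$ for $t>s$. It has norm at most $2$ on bounded
sequences, and it multiplies the limit of a convergent sequence by
$\omega/(1+\omega)$. By \eqref{eq:G1} and $|q_t|\le1$ we get $\|b\|\le C$.
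Equation \eqref{eq:R} now reads
$R_{t+1}=(1-\ell\Delta)R_t+\Delta[\bar y\lambda^{16}b_t+O(\lambda^4\ell\|R\|)]$.
Hence $\|R\|\le C\lambda^{16}/\ell$, and
\begin{equation}\label{eq:R1}
 R_{t+1}=(1-\ell\Delta)R_t+\Delta\,\bar y\lambda^{16}\big[b_t+O(\lambda^4)\big].
\end{equation}
In particular $|R_ty|\le C$ on $\cA\cup\cC$, and $|R_ty|\le C\lambda^{-4}$ on $\cB$.

\subsection{Student autocovariance}

Define the ideal reset process by $X^0=G^0k(1-X^0)$. Equivalently,
$X^0_0=0$ and $X^0_{t+1}=\rho X^0_t+k_t(1-X^0_t)$. It stays in $[0,1]$. On $\cA$,
\[
 X-X^0=\lambda(Ry+z)+(G-G^0)k(1-X^0)+\lambda Gk\psi(X)-Gk(X-X^0).
\]
The lemma gives $\|X-X^0\|\le C\lambda(1+\|z\|)$. Consequently
$\lambda Gf=X-\lambda(Ry+z)$ also differs from $X^0$ by
$O(\lambda(1+\|z\|))$. The same argument gives the same estimate for
$\lambda^{12}Gf$ on $\cB$. On $\cC$ we have $\|Gf\|\le C\lambda^4(1+\|z\|)$.
Inserting the three loads into \eqref{eq:D} yields
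$D_{tt}=2\av{(X^0_t)^2}+O(\lambda(1+\|z\|^2))$. Since
$\|z\|^2=\sup_tD_{tt}$, we conclude that
\begin{equation}\label{eq:D1}
 \|z\|\le C,\qquad D_{tt}=2\av{(X^0_t)^2}+O(\lambda),\qquad
 \|X-X^0\|\le C\lambda\ \text{ on }\cA .
\end{equation}

\subsection{Response function: dependence on $\psi$}

On $\cA$ put $c^0_t=-1+\lambda\psi'(X^0_t)$. By \eqref{eq:D1},
$\|F'-c^0\|\le C\lambda^2$. The solution of $J^0=G^0+G^0kc^0J^0$ is
\begin{equation}\label{eq:J0}
 J^0_{ts}=\prod_{s<r<t}(\rho+k_rc^0_r)\qquad(t>s),
\end{equation}
and $|J^0_{ts}|\le G^0_{ts}$ for every realization. We have
\[
 J-J^0=(G-G^0)+(G-G^0)kc^0J^0+Gk(F'-c^0)J^0+GkF'(J-J^0),
\]
so $\|J-J^0\|\le C\lambda^2$ by the lemma. We may therefore replace
$\av{F'J}_{\cA}$ by $\av{c^0J^0}$ in \eqref{eq:G1}. Since
$\Delta G^0\av{c^0J^0}=\av{J^0}-G^0$, this gives
$G=G^0+\lambda^2(\av{J^0}-G^0)+O(\lambda^4)$.

A presentation at time $r$ contributes the factor
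$\lambda\psi'(X^0_r)-\omega\Delta$ to \eqref{eq:J0}. Realizations with two or
more presentations between $s$ and $t$ thus have
$|J^0_{ts}|\le C\lambda^2G^0_{ts}$. Keeping those with none or one, and using
$\Delta\le\lambda^2$, we obtain
\begin{equation}\label{eq:G2}
 G=G^0+\lambda^2G^{(1)}+\lambda^3G^{(2)}+O(\lambda^4),
\end{equation}
where
\[
 G^{(1)}_{ts}=G^0_{ts}\big[(1-\Delta)^{t-s-1}-1\big],\qquad
 G^{(2)}_{ts}=\rho^{t-s-2}\sum_{s<r<t}
 \Big\langle k_r\bar\psi'(X^0_r)\prod_{s<r'<t,\ r'\ne r}(1-k_{r'})\Big\rangle .
\]
Both kernels are bounded entrywise by $CG^0$. The first does not involve
$\psi$, and the second is linear in $\bar\psi$.

\subsection{Local fields on $\cB$}

On $\cB$ we have
\[
 \hat X-X^0=\lambda^{12}z+(G-G^0)k(1-X^0)+\lambda^4\sgn(y)Gk\chi(\hat X)
 -Gk(\hat X-X^0).
\]
The lemma gives $\|\hat X-X^0\|\le C\lambda^2$. We can then replace $G$ by
$G^0$ in the last term, at a cost $O(\lambda^4)$. Inserting \eqref{eq:G2} and
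applying the lemma again gives
$\hat X=X^0+\lambda^2X^{(1)}+\lambda^3X^{(2)}+O(\lambda^4)$, where
\begin{equation}\label{eq:Xi}
 X^{(i)}=w^{(i)}-G^0kX^{(i)},\qquad w^{(i)}=G^{(i)}k(1-X^0),\qquad\|X^{(i)}\|\le C .
\end{equation}
These processes do not depend on $\zeta$. Since $|\chi''|\le1$, Taylor's formula
yields
\begin{equation}\label{eq:q}
 q_t=\av{\bar\chi(X^0_t)}+\lambda^2\av{\bar\chi'(X^0_t)X^{(1)}_t}
 +\lambda^3\av{\bar\chi'(X^0_t)X^{(2)}_t}+O(\lambda^4).
\end{equation}

The three averages in \eqref{eq:q} involve only the sequence $k$. Let
$t\to\infty$ and then $\Delta\to0$. The presentation times, seen from the
present, converge to a Poisson process of rate one. All kernels involved are
bounded by $CG^0$, so the distant past contributes uniformly little, and the
variables are bounded in $L^2$. The averages therefore converge to their
Poisson counterparts, which we now compute.

Let $a=a_1<a_2<\cdots$ be the times elapsed since the earlier presentations.
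Then $X^0=e^{-\omega a}$, and $a$ has density $e^{-a}$. In particular
$\av{(X^0)^2}=1/(1+2\omega)$. Define $L(\bar\chi)$ as the limit of the first two
terms of \eqref{eq:q}. It has the properties stated in the proposition.

The kernel $G^{(2)}$ tends to $U=U_{\bar\psi}$. Indeed, in \eqref{eq:U} the
variable $s$ is the position of the only presentation in a window of length
$t$, the preceding gap $a$ must exceed $s$, and $e^{-(t-s)}$ is the probability
of no later presentation in the window.

By \eqref{eq:Xi}, each presentation resets $X^{(2)}-w^{(2)}$ to $-w^{(2)}$, after
which it decays at rate $\omega$. With
$\phi_i=1-e^{-\omega(a_{i+1}-a_i)}$, this gives
\[
 X^{(2)}=\sum_{i\ge1}U(a_i)\phi_i-e^{-\omega a}\sum_{i\ge2}U(a_i-a)\phi_i .
\]
Each $\phi_i$ is independent of $a_1,\dots,a_i$ and has mean
$\omega/(1+\omega)$. Given $a$, the points $a_2,a_3,\dots$ have unit intensity
on $(a,\infty)$. Hence
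\[
 \av{X^{(2)}\mid a}=\frac{\omega}{1+\omega}
 \Big[U(a)+\int_a^\infty U-e^{-\omega a}\int_0^\infty U\Big],
\]
and the third average in \eqref{eq:q} tends to $\beta(\bar\chi,\bar\psi)$.

Thus $q_t=q+O(\lambda^4)$ for small $\Delta$ and large $t$. Write \eqref{eq:b}
as $(I+\Delta G^0)b=(q_t)_t-\Delta(G-G^0)b$. By \eqref{eq:G1}, the last term is
asymptotically at most $C\lambda^2\limsup|b_t|$. It follows that
$\limsup|b_t|\le C(|q|+\lambda^4)$, and then that
$b_t=\omega q/(1+\omega)+O(\lambda^2|q|+\lambda^4)$ for large $t$. Equations
\eqref{eq:R1}, \eqref{eq:D1} and \eqref{eq:approx} now prove proposition
\ref{prop:test}. \qed

\subsection{A family that computes an inner product}

Take a nonzero smooth function $W$ with compact support in $(0,1)$. For
$j=1,\dots,n$ put $W_j(t)=n^{-4}W(n(t-1)-j+1)$. These functions have disjoint
supports in $(1,2)$. Let $V_j=e^{\omega t}W_j'$. Define $\psi_j$ and $\chi_j$ by
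$\psi_j(0)=\chi_j(0)=0$ and
\[
 e^{-a}\psi_j'(e^{-\omega a})=-V_j''(a)-V_j'(a),\qquad
 e^{-a}\chi_j'(e^{-\omega a})=n^2W_j'(a),
\]
with both derivatives zero outside $(e^{-2\omega},e^{-\omega})$. The first four
derivatives of $W_j$, and the first two of $n^2W_j$, are bounded uniformly in
$n$. After multiplying $W$ by a constant that depends only on $\omega$, the
functions $\psi_j,\chi_j$ and their first two derivatives are bounded by $1$.

The inner integral in \eqref{eq:U} equals $V_j'(s)+V_j(s)$, so
$U_{\psi_j}=e^{-\omega t}V_j=W_j'$. The bracket in \eqref{eq:beta} is then
$W_j'-W_j$, and
\[
 \beta(\chi_i,\psi_j)=\frac{\omega n^2}{1+\omega}\int W_i'\,(W_j'-W_j)
 =\delta_{ij}\,\frac{\omega n^{-5}}{1+\omega}\int (W')^2 .
\]
For $u,v$ in the open unit ball of $\RR^n$, let $F_{u,v}$ be a test rule with
$\lambda=n^{-10}$ in which
\[
 \psi=\pm\psi_j\ \text{ with probability }\frac{1\pm u_j}{2n},\qquad
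 \chi=\pm\chi_j\ \text{ with probability }\frac{1\pm v_j}{2n}.
\]
The sets $\cA,\cB,\cC$ are the same for all $u,v$. We have
$\bar\psi=n^{-1}\sum_ju_j\psi_j$ and $\bar\chi=n^{-1}\sum_jv_j\chi_j$, so
$\beta(\bar\chi,\bar\psi)$ is a positive constant times $n^{-7}u\cdot v$. Let
$\mathcal V=\{v:\sum_jv_jL(\chi_j)=0\}$. For large $n$, proposition
\ref{prop:test} and \eqref{eq:Eg} give
\begin{equation}\label{eq:inner}
 \cot\big(\pi E_g(F_{u,v})\big)=\frac{n^{-199}}{\ell}
 \big[c_*n^2\,u\cdot v+O(n^{-1})\big]\qquad(v\in\mathcal V).
\end{equation}
The number $c_*$ does not depend on $u,v$. It lies between two positive
constants that depend only on $\omega$.

\section{Closures with finitely many averages}\label{sec:closures}

Condition \eqref{eq:closure} depends on the distribution of the pair
$(F(\cdot,y,\zeta),y)$ only through $K$ linear functionals. A solution
therefore persists along an affine subspace of codimension at most $K$. This
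observation is standard in the theory of elicitable statistics, where it goes
back to Osband \cite{Os} and is used for dimension lower bounds by Frongillo and
Kash \cite{FK}. We combine it with \eqref{eq:inner}, and iterate it to deal with
several solutions.

\begin{lemma}\label{lem:adv}
Let $n\ge5KM$ and $w_0,\dots,w_M\in[-1/n,1/n]$. Suppose that
$|E_g(F_{u,v})-E_g(F_{u',v'})|\ge2\eta$ whenever $v,v'\in\mathcal V$,
$u\cdot v=w_i$, $u'\cdot v'=w_j$ and $i\ne j$. Then every $M$-valued closure
with $K$ averages has error at least $\eta$ on some rule $F_{u,v}$.
\end{lemma}

\begin{proof}
Suppose that the error is always below $\eta$. Put $w_{-1}=0$ and
$s_j=n(w_j-w_{j-1})/2\in[-1,1]$. We shall choose orthogonal vectors
$h_0,\dots,h_M\in\mathcal V$ with $|h_j|^2=2/n$, and set
\[
 u^{(j)}=\sum_{i\le j}h_i,\qquad v^{(j)}=\sum_{i\le j}s_ih_i,\qquad
 F_j=F_{u^{(j)},v^{(j)}} .
\]
Both vectors have squared length at most $2(M+1)/n<1$, and
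$u^{(j)}\cdot v^{(j)}=w_j$.

Once $h_0,\dots,h_j$ are chosen, take a solution $\theta_j$ for $F_j$ with
$|e(\theta_j)-E_g(F_j)|<\eta$. In $F_j$ each of the functions
$\pm\psi_i,\pm\chi_i$ has positive probability. The average in
\eqref{eq:closure} at $\theta_j$ therefore exists for every $F_{u,v}$. It equals
a constant plus $A_ju+B_jv$, for some $K\times n$ matrices $A_j$ and $B_j$.
Require all later vectors $h_i$ to lie in the kernels of both matrices.
Including orthogonality and membership of $\mathcal V$, each $h_i$ is subject to
at most $1+M(2K+1)<n$ linear conditions. So the construction can be completed.

By construction every $\theta_j$ is a solution for $F_M$. The numbers
$E_g(F_j)$ are at least $2\eta$ apart, so the $M+1$ predictions $e(\theta_j)$
are distinct. This contradicts the closure being $M$-valued.
\end{proof}

\subsection{Worst-case error}

A closure that ignores the rule and returns the $M$ numbers $(2j-1)/(2M)$,
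$j=1,\dots,M$, has error at most $1/(2M)$. No fixed number of averages improves
on this uniformly in $\alpha$ and $\gamma$.

\begin{theorem}\label{thm:guess}
There is an absolute constant $C$ with the following property. For all
$K,M\ge1$ and $\varepsilon\in(0,1/2)$ there are $\alpha$ and $\gamma$, with
$\alpha$ and $\gamma^{-1}$ in $[1,(KM/\varepsilon)^C]$, at which every
$M$-valued closure with $K$ averages has error at least
\[
 \frac1{2M}-\varepsilon
\]
on some admissible rule, possibly with label noise.
\end{theorem}

\begin{proof}
Take $\omega=1$, $\lambda=n^{-10}$, $\ell=n^{-199}$, $\alpha=\lambda^{-17}$ and
$\gamma=\ell/\alpha$. Then $\ell\ge\lambda^{20}$. The interval
$y^2\le\lambda^4\ell$ has load at least $\lambda^{-5}/2$, so for large $n$ the
sets $\cA,\cB,\cC$ exist. By \eqref{eq:inner},
$\cot(\pi E_g)=c_*n^2u\cdot v+O(1/n)$.

Choose $w_j\in[-1/n,1/n]$ so that $c_*n^2w_j$ equals $\cot(\pi j/M)$ truncated
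to $[-c_*n,c_*n]$, where $\cot0=+\infty$ and $\cot\pi=-\infty$. If
$v\in\mathcal V$ and $u\cdot v=w_j$, then $E_g(F_{u,v})=j/M+O(1/n)$, with an
absolute constant. Lemma \ref{lem:adv} applies with $\eta=1/(2M)-O(1/n)$. Take
$n$ to be a large constant times $KM/\varepsilon$.
\end{proof}

\subsection{Fixed load and decay}

\begin{theorem}\label{thm:poly}
Fix any $\alpha>0$ and $\gamma>0$.

(a) There is $c=c(\alpha,\gamma)>0$ such that every $M$-valued closure with $K$
averages has error at least $c(KM)^{-199}$ on some admissible rule, possibly
with label noise. In particular, none is exact for all admissible rules.

(b) For every $\varepsilon\in(0,1/2)$ there is a single-valued closure with at
most $P\varepsilon^{-4}\log^2(1/\varepsilon)$ averages whose error is at most
$\varepsilon$ on every admissible rule.
\end{theorem}

\begin{proof}
(a) Take $\omega=\ell=\alpha\gamma$, so that $\cC$ can be taken empty. The
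interval $y^2\le\lambda^2\ell$ has load of order $\lambda$. Hence $\cA$ and
$\cB$ exist, and $\ell\ge\lambda^{20}$, once $n$ exceeds a constant
$n_0(\alpha,\gamma)$. Let $n\ge5KM$ and $w_j=j/(Mn)$. The numbers $n^2w_j$ are at
least $5$ apart. For large $n_0$, equation \eqref{eq:inner} shows that the
corresponding errors $E_g$ are close to $1/2$, and are separated by a constant
times $n^{-199}$. Apply lemma \ref{lem:adv} with $n=\max(5KM,n_0)$.

(b) Let $\theta$ consist of $R_t,G_{ts},D_{ts}$ for $s,t\le T$, and impose
\eqref{eq:R}--\eqref{eq:D}. These equations have the form \eqref{eq:closure}
with at most $3(T+1)^2$ averages. By causality they have exactly one solution.
Predict the polar angle of $(R_T,\sqrt{D_{TT}})$ divided by $\pi$. By
\eqref{eq:approx} and $R^2+D\ge\nu^2/P$, the error is at most
$P(\sqrt\Delta+e^{-\ell\Delta T/2})$. This is at most $\varepsilon$ for
$\Delta=\varepsilon^2/P$ and a suitable $T\le P\varepsilon^{-2}\log(1/\varepsilon)$.
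\end{proof}

Part (b) also shows that the parameters in theorem \ref{thm:guess} have to
depend on $K$. An error bounded away from zero for all closures with $K$
averages requires $\alpha+\alpha^{-1}+\gamma+\gamma^{-1}$ to grow at least as a
power of $K$.

\subsection{Noise-free rules}\label{sec:noisefree}

Label noise cannot simply be dropped from these statements. Our definition is
so wide that $\theta$ could encode an entire noise-free rule, and one average
could check the code. Mild regularity excludes this. Call a closure
\emph{regular} if
\begin{itemize}
\item $\Theta$ is a metric space, $e$ is continuous, and
 $\{(\theta,h):h\in Z_\theta\}$ is closed;
\item for each $f$, the map $\theta\mapsto H(f,\cdot\,;\theta)$ is continuous
 into $L^1$ of the Gaussian measure;
\item for each finite list of functions, the solutions for all rules with
 $F(\cdot,y,\zeta)$ in that list lie in one compact set.
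\end{itemize}

\begin{proposition}
For regular closures, theorems \ref{thm:guess} and \ref{thm:poly}(a) hold with a
noise-free rule.
\end{proposition}

\begin{proof}
Let $F$ be the test rule supplied by either theorem. Put
$F^{(m)}(x,y)=F(x,y,\{my\})$, where $\{\cdot\}$ is the fractional part. For every
integrable $h$ and every interval $I\subset[0,1]$, the Riemann--Lebesgue lemma
gives $\av{h(y)\mathbf 1(\{my\}\in I)}\to|I|\av h$ as $m\to\infty$. The
convergence is uniform over compact subsets of $L^1$. So the averages
\eqref{eq:closure} for $F^{(m)}$ converge to those for $F$, uniformly on compact
sets of $\theta$. Every sequence of solutions for $F^{(m)}$, $m\to\infty$,
therefore has a subsequence that converges to a solution for $F$.

The same fact and dominated convergence show, by induction on $t$, that the
order parameters \eqref{eq:R}--\eqref{eq:D} of $F^{(m)}$ converge to those of
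$F$. The bounds in proposition \ref{prop:eff} are uniform in $m$, so
$E_g(F^{(m)})\to E_g(F)$. The lower limit of the error on $F^{(m)}$ is thus at
least the error on $F$. The arbitrarily small loss is absorbed by starting from
$\varepsilon/2$ in theorem \ref{thm:guess}, or by halving $c$ in theorem
\ref{thm:poly}.
\end{proof}

\section{The four scalar equations}\label{sec:four}

The unknowns in \cite{HC} are $R$, $Q$, the persistent autocovariance $d$ and
the integrated response $g$. We take their natural range $g>0$, $d\ge0$ and
$\tilde d:=Q-R^2-d\ge0$, and put $\hat g=g/\alpha$. The local field is modelled as
\[
 x=Ry+z+\tilde z+\hat g\oF,\qquad \oF=\EE_{\tilde z}F(x,y),
\]
where $y,z,\tilde z$ are independent centred Gaussians with variances
$1,d,\tilde d$. Since $F$ is nonincreasing, this determines $\oF(y,z)$ uniquely.
In our units the four equations are
\begin{equation}\label{eq:HC}
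 \ell R=\alpha\av{yF},\quad
 \ell d=\alpha\av{\oF(z+\hat g\oF)},\quad
 d=\alpha\hat g^2\av{\oF^2},\quad
 \ell Q=\alpha\av{xF+\tfrac12F^2},
\end{equation}
and the prediction is $\pi^{-1}\arccos(R/\sqrt Q)$.

\begin{theorem}\label{thm:four}
For every $\varepsilon>0$ there are $\alpha$, $\gamma$ and a noise-free
admissible rule with $E_g(F)>1-\varepsilon$, for which \eqref{eq:HC} has a
solution and every solution predicts an error below $\varepsilon$. There is also
such a rule with $E_g(F)<\varepsilon$ for which every solution predicts an error
above $1-\varepsilon$.
\end{theorem}

\begin{proof}
Take the test rule with $\omega=1$, $\ell=\lambda^{17}$,
$\alpha=\lambda^{-17}$, $\psi=0$ and
\[
 \chi(X)=-\tfrac1{40}\big(\cos2\pi X+\tfrac12\big),\qquad\text{so that}\qquad
 \int_0^1\chi=-\tfrac1{80},\quad\chi(\tfrac12)=\tfrac1{80}.
\]
The sets $\cA,\cB,\cC$ exist as in theorem \ref{thm:guess}. Proposition
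\ref{prop:test} gives $R=-\bar y(1+O(\lambda^2))/(160\lambda)$ and
$D=2/3+O(\lambda)$. The true error is therefore $1-O(\lambda)$.

Now consider any solution of \eqref{eq:HC}. On $\cA$, $\cB$ and $\cC$
respectively, $\oF$ equals
\begin{equation}\label{eq:Fbar}
 \frac{\lambda^{-1}-Ry-z}{1+\hat g},\qquad
 \frac{\lambda^{-12}-Ry-z+\lambda^{-8}\sgn(y)\EE_{\tilde z}\chi(\lambda^{12}x)}{1+\hat g},
 \qquad-\frac{\lambda^4(Ry+z)}{1+\lambda^4\hat g}.
\end{equation}
In particular $\av{\oF^2}>0$, so $d>0$. Integrate by parts in $z$ in the second
equation of \eqref{eq:HC}, and use the third. Then subtract the second equation
and $R$ times the first from the fourth, and integrate by parts in $\tilde z$.
This gives the equivalent system
\begin{equation}\label{eq:HC2}
 R=\frac{\alpha\av{yF}}{\ell},\qquad
 \hat g=\frac1{\ell-\alpha\av{\partial_z\oF}},\qquad
 d=\alpha\hat g^2\av{\oF^2},\qquad
 \tilde d=\frac{\alpha\av{F^2}}{2(\ell-\alpha\av{F'})}.
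\end{equation}
Because $F'\le0$, we have $0\le-\hat g\,\partial_z\oF\le1$. The second equation
therefore says that
\[
 \ell\hat g+\frac{(1-\ell)\hat g}{1+\lambda^4\hat g}=1-O(\lambda^2).
\]
The left side increases with $\hat g$, so $\hat g=1+O(\lambda^2)$. By
\eqref{eq:Fbar} and the symmetry of the three sets, the first equation is
\begin{equation}\label{eq:RHC}
 R=\frac{\av{|y|\chi(\lambda^{12}x)}_{\cB}}{\lambda(1+\hat g)}+O(\lambda^4|R|).
\end{equation}
Hence $|R|\le1/\lambda$. The variance of $F$ over $\tilde z$ is at most
$\tilde d\sup_x(F')^2$, so \eqref{eq:Fbar} gives
$\alpha\av{F^2}\le C+C\lambda^2(d+\tilde d)$. The set $\cC$ ensures that
$\ell-\alpha\av{F'}\ge1$. The last two equations of \eqref{eq:HC2} then force
$d+\tilde d\le C$.

It follows from \eqref{eq:Fbar} that on $\cB$, in $L^2$,
\[
 \lambda^{12}x=\frac{\hat g}{1+\hat g}+O(\lambda^4)=\tfrac12+O(\lambda^2).
\]
So \eqref{eq:RHC} gives $R=+\bar y(1+O(\lambda^2))/(160\lambda)$, while
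$Q-R^2\le C$. The predicted error is $O(\lambda)$.

The same estimates show that the right sides of \eqref{eq:HC2} map the box
$|R|\le1/\lambda$, $\frac12\le\hat g\le2$, $0\le d,\tilde d\le C'$ continuously
into itself, for a large constant $C'$ and small $\lambda$. Brouwer's theorem
provides a solution. Finally, replacing $\chi$ by $-\chi$ reverses the signs of
both the true and the predicted overlap, which gives the second rule.
\end{proof}

In this example the true scaled field on $\cB$ follows a sawtooth in time and
is nearly uniform on $[0,1]$. The ansatz replaces the self-interaction by its
time average, and so evaluates $\chi$ at $1/2$ instead of averaging it.

\section{Conclusion}

On-line learning with fresh examples and convex batch learning each have
stationary states described by a few scalars. We have shown that this property
is lost when on-line sampling and recycling are combined, already for Gaussian
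inputs and smooth convex losses. A presentation moves the field of its own
pattern by a finite amount, and the rule later samples that field at a random
time. The stationary state thus depends on the shape of the response function,
and not only on its integral. The test rules make arbitrarily many features of
this shape matter for the generalization error.

For the class of admissible rules, the four equations of \cite{HC} can
therefore not be completed to an exact, finitely valued closure. Up to a
polynomial in the number of averages, no closure approximates this class more
economically than the discretized dynamical equations of the same paper. The
worst-case errors in theorems \ref{thm:guess} and \ref{thm:four} are optimal.
The exponents in theorem \ref{thm:poly} are far apart, and we have not tried to
optimize them. Our examples rely on rare patterns with large updates. It remains
open to find the true exponent, and to bound the error of the four equations for
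standard rules such as the perceptron rule, where the simulations of \cite{HC}
suggest that it is small.

\end{document}
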